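# Connectivity Potentials in Planar Random Fields: An Approximation Scheme for Binary Submodular Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requiring a connected foreground turns graph cut segmentation into an NP-hard problem, even on planar graphs. Nowozin and Lampert gave a linear programming relaxation of this problem and suggested developing it into an approximation algorithm. We give a deterministic polynomial-time approximation scheme for all binary submodular pairwise energies on planar graphs, with connectivity measured in the same graph. In time $n^{O(1/\varepsilon)}$ times a polynomial in the input length, it finds a connected labeling whose energy above the unconstrained minimum is within a factor $1+\varepsilon$ of the best possible. The weights and the number of seeds are unrestricted. The result also covers any upper bound on the number of components, and any nonnegative, nondecreasing penalty on that number. The proof constructs a polynomial-size catalog of paths along which every labeling can be decomposed after a cheap enlargement. We also show that intersecting the exact marginal polytope with the exact connected subgraph polytope leaves an integrality gap of at least $n-2$ on planar graphs.

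**Key words.** Markov random fields, connectivity potentials, graph cuts, planar graphs, approximation schemes

**AMS subject classifications.** 68W25, 90C35, 90C27

## 1. Introduction.

Let $G$ be a simple undirected graph with vertex set $V$, $|V|=n$, whose vertices are the pixels or superpixels of an image. We identify a binary labeling with its *foreground* $S\subseteq V$. A pairwise Markov random field (MRF) on $G$ has an energy

$$E(S)=\sum_{v\in V}\theta_v(1_S(v))+\sum_{uv\text{ edge of }G}\theta_{uv}(1_S(u),1_S(v)). \tag{1.1}$$

The potentials are rational and may have either sign. We assume that they are *submodular*:

$$\theta_{uv}(0,0)+\theta_{uv}(1,1)\le\theta_{uv}(0,1)+\theta_{uv}(1,0).$$

One minimum cut then gives the unconstrained minimum $E_0=\min_S E(S)$ [16].

**Connectivity potentials.** Write $\kappa(S)$ for the number of connected components of $G[S]$. We add a global potential and consider

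$$E_\psi(S)=E(S)+\psi(\kappa(S),|S|). \tag{1.2}$$

Here $\psi:\{0,\dots,n\}^2\to\mathbb Q_{\ge0}\cup\{\infty\}$ is given as a table. We call $\psi$ *monotone* if it is nondecreasing in its first argument and nonincreasing in its second.

The hard connectivity potential of Nowozin and Lampert [19] equals $\infty$ for $\kappa\ge2$ and $0$ otherwise. On integral labelings, their soft potential with weight $w\ge0$ equals $w$ for $\kappa\ge2$ and $0$ otherwise. Both are monotone. So are an upper bound on the number of components, a charge per component, and a lower bound on the foreground area.

**Maximum a posteriori inference.** The maximum a posteriori (MAP) problem is to minimize (1.2). It is NP-hard, and [19] solves a relaxation. That paper leaves open how to obtain a polynomial-time approximation guarantee, and how to control the number of components. For planar submodular models, our main theorem answers the first question, and it answers the second for upper bounds and nondecreasing penalties.

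**Theorem 1.1.** *Let $G$ be planar, $E$ submodular, and $\psi$ monotone, and suppose that $E_\psi$ is finite for some labeling. Given $0<\varepsilon\le1$, a deterministic algorithm finds a labeling $\hat S$ such that*

$$E_\psi(\hat S)\le E_\psi(S)+\varepsilon\,(E(S)-E_0)\qquad\text{for all }S\subseteq V. \tag{1.3}$$

*Its running time is $n^{O(1/\varepsilon)}$ times a polynomial in the input length.*

With $\mathrm{OPT}=\min_S E_\psi(S)$, this gives

$$E_\psi(\hat S)-E_0\le(1+\varepsilon)(\mathrm{OPT}-E_0).$$

The error is thus an $\varepsilon$-fraction of the extra energy caused by the global potential, and the guarantee is unaffected by reparametrization. For nonnegative energies it implies $E_\psi(\hat S)\le(1+\varepsilon)\mathrm{OPT}$. Any number of foreground and background seeds can be imposed by large unary terms.

The theorem applies to 4-neighborhood pixel grids and to planar superpixel graphs. Unless $\mathrm P=\mathrm{NP}$, it extends neither to arbitrary graphs nor to an exactly prescribed number of components (section 5.1).

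**1.1. Related work.** Vicente, Kolmogorov, and Rother [23] call segmentation with a connected foreground "problem C0." They prove it NP-hard and give a heuristic for joining two seeds. Nowozin and Lampert [19] address the full problem with vertex-separator inequalities for the connected subgraph polytope. Wang, Buchanan, and Butenko [24] study that polytope further. These works give no approximation guarantee for (1.2). The planar scheme of Fox-Epstein, Levin, and Meierfrankenfeld [13] maximizes a sum of nonnegative local terms and has no connectivity potential.

Special cases of (1.2) are studied in network design. Edge-weighted Steiner tree and its prize-collecting version have polynomial-time approximation schemes (PTASs) on planar graphs [4, 1]. Le [17] recently obtained randomized schemes for a broad class of edge-weighted problems, including $k$-MST, by embedding planar metrics into graphs of logarithmic treewidth.

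Without pairwise terms, (1.2) already contains node-weighted Steiner tree, its prize-collecting version, and node-weighted $k$-MST. Theorem 1.1 therefore covers these problems on planar graphs, where the published guarantees we know are constant factors [7, 3, 5, 6]. In all of these problems the cost of a path is a sum of lengths. Pairwise terms destroy this property. Putting a path into the foreground can pull in a large region, whose cost is shared among distant parts of the path. Handling this effect is our main task.

Another special case is the connectivity-preserving minimum cut of Duan and Xu [11]. Duan [10] gives an $O(\log n)$-approximation for three terminals in general undirected graphs. In [9] he prices a path by the cheapest cut around it, as we do. Bentert et al. [2] solve a planar cut problem with connectivity requirements in time exponential in the number of terminals. We know of no earlier approximation scheme for planar problem C0 with general unary and pairwise terms.

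Our proof builds on three known ideas. The charging argument is modeled on Mitchell's guillotine subdivisions of the Euclidean plane [18], where an added segment is paid for by the layers of the solution next to it. The recursion uses the Sperner argument for tripod partitions, due to Pilipczuk and Siebertz [20] and Dujmović et al. [12]. Detecting separating cycles by their crossings with a path is classical in planar flow algorithms; see Reif [21]. The new ingredients are the flow certificate of Lemma 2.2, the local cost bound of Theorem 3.2, and the tethers of section 4, which connect that bound to the recursion.

Section 2 constructs a catalog of paths, and section 3 bounds their cost. Section 4 decomposes an arbitrary labeling along these paths. Section 5 gives the algorithm, and section 6 concludes. Supporting proofs are in Appendix A, and Appendix B treats the relaxation of [19].

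## 2. A catalog of paths.

We first express the energy through a flow network. Add a sink $t$ to $G$. Replace each edge by two arcs $uv$ and $vu$, with capacities $c_{uv},c_{vu}\ge0$. Give each vertex $v$ an arc $vt$ of capacity $a_v\ge0$. The capacity leaving $S\subseteq V$ is

$$f(S)=\sum_{v\in S}a_v+\sum_{u\in S,\ v\in V\setminus S}c_{uv}.$$

**Lemma 2.1 (normal form).** *To prove Theorem 1.1, it suffices to consider plane triangulations $G$ with at least four vertices and energies*

$$E(S)=f(S)+\sum_{v\notin S}b_v,\qquad b_v\ge0, \tag{2.1}$$

*and to find, within the stated time, a set $\hat S$ with $E_\psi(\hat S)\le E_\psi(S)+\varepsilon f(S)$ for all $S$.*

The proof is in Appendix A. We assume this form from now on and fix a root $r\in V$. We identify paths and cycles with their vertex sets when convenient.

The *price* of a path $P$ in $G$ is

$$F(P)=\min\{f(U):P\subseteq U\subseteq V\}.$$

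Since $f$ is nonnegative and additive over the components of $G[U]$, there is a connected minimizer. We fix one and call it $\overline P$.

For a weighted family $\mathcal A$ of directed paths and cycles, let $\mathcal A(uv)$ be the total weight of the members using the arc $uv$. All weights are nonnegative. The family is a *packing* if this load never exceeds the capacity of an arc. A maximum flow computation gives $\overline P$, together with a packing $\mathcal F_P$ of polynomially many paths from $P$ to $t$ of total weight $F(P)$.

The next lemma joins a vertex to the root by a corridor $Q_x$. It also provides a certificate that traces the cost of the corridor, arc by arc, to cycles separating that vertex from the root.

**Lemma 2.2 (corridors).** *Let $x$ be neither $r$ nor a neighbor of $r$. In polynomial time one can compute a set $Q_x\subseteq V$, a path $P_x$ in $G[Q_x]$, a weighted family $\Gamma_x$ of directed cycles of $G$, packings $\mathcal A_x$ and $\mathcal B_x$, and numbers $z_{uv}\ge0$ on the arcs of $G$, with the following properties.*

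1. *$P_x$ starts at $x$ or a neighbor of $x$, and ends at $r$ or a neighbor of $r$. Every cycle of $\Gamma_x$ meets every path from $x$ to $r$.*
2. *$\mathcal A_x$ consists of cycles and of paths ending at $t$. Its paths starting at $u$ have total weight at least $\sum_v z_{uv}$. Every arc $uv$ of $G$ satisfies*
$$\Gamma_x(uv)\le c_{uv}+\mathcal A_x(vu)+z_{uv}.$$
3. *$\mathcal B_x$ consists of paths whose last arc leaves $Q_x$ and whose other arcs lie within $Q_x$. It saturates every arc leaving $Q_x$, including the arcs to $t$.*
4. *For every $U\subseteq V$, the paths of $\mathcal B_x$ starting in $U$ weigh at most four times as much as the cycles of $\Gamma_x$ meeting $U$.*

The proof, in Appendix A, applies complementary slackness to an integral linear program.

**Definition 2.3 (catalog).** *The catalog consists of the vertices and edges of $G$, viewed as paths, and all subpaths within $G$ of the following:*

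- *the paths $P_x$;*
- *the members of $\Gamma_x$, $\mathcal A_x$, and $\mathcal B_x$;*
- *the members of $\mathcal F_P$, for every subpath $P$ of a path $P_x$.*

*Here $x$ ranges over all vertices allowed in Lemma 2.2. Directions are ignored in the catalog.*

The catalog has polynomial size, can be computed in polynomial time, and is closed under taking subpaths.

## 3. From label changes to cheap paths.

In this section and the next, fix an arbitrary labeling $S$ and an integer $k\ge1$. A *change* is an edge with exactly one end in $S$.

**Definition 3.1 (link).** *A link is a catalog path with at most $2k$ changes. For $U\subseteq V$, put $N_0(U)=U$, and let $N_{j+1}(U)$ be the union of all links meeting $N_j(U)$.*

Every vertex and every edge is a link. The sets $N_j(U)$ are neighborhoods in the graph metric in which two distinct vertices are at distance one if they lie on a common link. A link and its labels can be specified in $n^{O(k)}$ ways, so an algorithm can enumerate them without knowing $S$.

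We distribute $f(S)$ over the vertices by setting

$$\mu(u)=a_u+\sum_{v\in V\setminus S}c_{uv}\quad(u\in S),\qquad \mu(u)=0\quad(u\notin S).$$

Then $\mu(U)=\sum_{u\in U}\mu(u)$ is the capacity of the arcs that leave $S$ and have their tail in $U$. In particular, $\mu(V)=f(S)$.

**Theorem 3.2 (local price bound).** *Let $P$ be a subpath of $P_x$. If every cycle of $\Gamma_x$ meeting $N_2(P)$ has more than $2k$ changes, then*

$$F(P)\le\frac{10}{k}\,\mu(N_4(P)).$$

*Proof.* Write $N_j=N_j(P)$. A directed path with exactly $2k$ changes uses exactly $k$ arcs from $S$ to $V\setminus S$. This has the following consequence.

$(*)$ If some members of a packing each contain a subpath within $U\subseteq V$ with exactly $2k$ changes, then their total weight is at most $\mu(U)/k$.

First consider the paths of $\mathcal F_P$, with $t$ removed. A path that is not a link has an initial part with exactly $2k$ changes, and this part lies in $N_1$. By $(*)$, such paths weigh at most $\mu(N_1)/k$.

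The other paths lie in $N_1$. Each starts in $Q_x$, so on its way to $t$ it uses an arc leaving $Q_x$ with tail in $N_1$. Let $\mathcal B'$ consist of the paths of $\mathcal B_x$ ending with such an arc, and write $w(\cdot)$ for total weight. By property 3 these arcs have total capacity $w(\mathcal B')$. Hence

$$F(P)\le\mu(N_1)/k+w(\mathcal B'). \tag{3.1}$$

Next remove the last vertex from each path of $\mathcal B'$. What remains ends in $N_1$. If it is not a link, it has a final part in $N_2$ with exactly $2k$ changes. If it is a link, it starts in $N_2$. Let $\Gamma'$ consist of the cycles of $\Gamma_x$ meeting $N_2$. By $(*)$ and property 4,

$$w(\mathcal B')\le\mu(N_2)/k+4\,w(\Gamma'). \tag{3.2}$$

Finally, follow each cycle of $\Gamma'$ from a vertex in $N_2$ through $2k$ changes. By hypothesis this does not complete the cycle, so the part traversed is a link and lies in $N_3$. Property 2 gives

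$$k\,w(\Gamma')\le\sum_{\substack{u\in N_3\cap S\\ v\in V\setminus S}}\Gamma_x(uv)\le\mu(N_3)+\sum_{\substack{u\in N_3\cap S\\ v\in V\setminus S}}\bigl(\mathcal A_x(vu)+z_{uv}\bigr). \tag{3.3}$$

Call a maximal subpath within $S$ of a member of $\mathcal A_x$ a *run*, and give it the weight of that member. Cycles contained in $S$ contribute no runs. A run begins whenever a member enters $S$ or a path starts in $S$. By property 2, the last sum in (3.3) is therefore at most the weight of the runs beginning in $N_3$.

Each of these runs is a link, so it ends in $N_4$. It is followed by an arc leaving $S$, and different runs of one member are followed by different arcs. Since $\mathcal A_x$ is a packing, these runs weigh at most $\mu(N_4)$. Thus $w(\Gamma')\le2\mu(N_4)/k$. Substituting in (3.2) and (3.1) proves the theorem. ∎

## 4. Decomposing a labeling.

We now partition $G$ into connected blocks, each made of a bounded number of catalog paths. Paths that are not links will be *bought*: the algorithm pays their price and puts them into the foreground.

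A *region* is a nonempty connected set $C\subseteq V$ whose complement $O=V\setminus C$ is connected and contains $r$.

**Definition 4.1 (tether).** *Let $C$ be a region. A tether of $x\in C$ is a connected set $L\subseteq C$ that has a neighbor in $O$ and meets every path from $x$ to $O$.*

A tether need not contain $x$. It may instead surround $x$ and join the surrounding cycle to $O$.

**Lemma 4.2.** *Every vertex $x$ of a region $C$ has a tether that is the union of at most $12$ links and at most one further catalog path $P$. If $P$ is present, it meets $S$ and satisfies*

$$F(P)\le\frac{10}{k}\,\mu(N_4(P)),\qquad N_4(P)\cap N_4(O)=\emptyset. \tag{4.1}$$

*Proof.* Suppose first that $x\in N_9(O)$. Take a walk from $x$ to $O$ made of at most nine links, and stop just before its first vertex in $O$. This is a tether.

Now let $x\notin N_9(O)$. Then $P_x=v_0v_1\cdots v_m$ is defined, with $v_0\notin N_8(O)$ and $v_m\in N_1(O)$. Let $j\ge1$ be the first index with $v_j\in N_8(O)$. Since $v_{j-1}\notin N_8(O)$, we have $v_j\in C$.

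Call a link a *head* if it lies in $C$ and meets every path from $x$ to $O$. The link $\{x\}$ is a head, and $v_0\in N_1(\{x\})$. Hence there is a largest $i<j$ such that $v_i\in N_2(H)$ for some head $H$. Put $P=v_{i+1}\cdots v_{j-1}$, which may be empty. Let $L$ be the union of

- the head $H$;
- a walk of at most two links from $H$ to $v_i$;
- the path $P$;
- a walk of at most eight links from $v_j$ to $O$, stopped just before its first vertex in $O$.

The walk from $H$ to $v_i$ avoids $O$, because $v_i\notin N_8(O)$. Thus $L$ is a connected subset of $C$ with a neighbor in $O$. It contains $H$, so it is a tether, and it consists of $P$ and at most $11$ links. If $P$ is empty, we are done. If $P$ is nonempty and misses $S$, it is a twelfth link and we are also done.

Suppose that $P$ meets $S$. Since $P$ misses $N_8(O)$, the second part of (4.1) holds. For the first part we check the hypothesis of Theorem 3.2.

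Assume that a cycle $\gamma\in\Gamma_x$ meets $N_2(P)$ and has at most $2k$ changes. Removing one of its edges gives a link $H'$ with the same vertices. This link lies in $N_3(P)\subseteq C$ and meets every path from $x$ to $r$. Any path from $x$ to $O$ can be continued within $O$ to $r$, so $H'$ is a head. But some vertex of $P$ lies in $N_2(H')$, which contradicts the choice of $i$. ∎

The next two lemmas let us combine tethers. Their proofs are in Appendix A.

**Lemma 4.3.** *If $L$ and $L'$ are tethers of adjacent vertices of a region, then $L\cup L'$ is connected.*

**Lemma 4.4.** *Let $C$ be a region. Let $B_1,\dots,B_m\subseteq V\setminus C$, with $1\le m\le3$, be disjoint connected sets that are pairwise adjacent. Suppose that each is adjacent to $C$, and that together they contain every neighbor of $C$ outside $C$. Then some union $X$ of at most three tethers, each of the form given in Lemma 4.2, is connected and adjacent to every $B_i$.*

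**Theorem 4.5 (decomposition).** *For every $S\subseteq V$ and $k\ge1$, there is a partition of $V$ into connected blocks $X_1,X_2,\dots$ with the following properties.*

1. *Each block is the union of at most $36$ links and at most three further catalog paths, called its bought paths.*
2. *For every $i$, each component of $G-(X_1\cup\dots\cup X_i)$ is adjacent to at most three of $X_1,\dots,X_i$.*
3. *Every bought path meets $S$, and the prices of all bought paths sum to at most $30f(S)/k$.*

*Proof.* Start with $X_1=\{r\}$. We maintain that the union of the blocks is connected, and that each remaining component is adjacent to at most three blocks, which are pairwise adjacent.

Let $C$ be a remaining component. All other remaining components attach to the union of the blocks, so $C$ is a region. Apply Lemma 4.4 to the blocks adjacent to $C$, and take the resulting set $X$ as the next block.

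The blocks adjacent to a component $C'$ of $G[C\setminus X]$ are among $X$ and the blocks adjacent to $C$. They are therefore pairwise adjacent. Four such blocks would form a $K_5$ minor together with $C'$, so there are at most three. The invariant is preserved, and repeating the step gives properties 1 and 2.

Bought paths meet $S$ by Lemma 4.2. Let $P$ and $P'$ be bought in different blocks, with $P'$ bought later, inside a region $C'$. Then $P\subseteq V\setminus C'$. By the second part of (4.1), $N_4(P)$ and $N_4(P')$ are disjoint. Each vertex therefore belongs to $N_4(P)$ for at most three bought paths $P$. Summing the first part of (4.1) gives

$$\sum_P F(P)\le\frac{30}{k}\,\mu(V)=\frac{30}{k}\,f(S).\qquad∎$$

The recursion need not be balanced. Its depth does not enter the bound, because each vertex is charged by at most one block.

## 5. MAP inference with $\psi$.

The algorithm searches over all decompositions of the above form. Put $k=\lceil30/\varepsilon\rceil$. We may assume $k\le n$, since otherwise all $2^n$ labelings can be enumerated within the time bound.

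A *labeled block* is a nonempty connected set presented as the union of

- at most $36$ catalog paths, each with a $0/1$ labeling that changes at most $2k$ times, the labelings agreeing on overlaps;
- at most three catalog paths marked as bought.

Vertices on bought paths receive the label $\star$, which overrides any other label. There are $n^{O(k)}$ labeled blocks. Labels $1$ and $\star$ count as foreground. The foreground of one block has at most $36(k+1)+3$ components, which we call its *pieces*.

A *context* $(\mathcal X,C)$ consists of a set $\mathcal X$ of at most three disjoint labeled blocks and a component $C$ of $G-\bigcup\mathcal X$. A labeled block $X\subseteq C$ is *admissible* if each component $C'$ of $G[C\setminus X]$ is adjacent to at most three members of $\mathcal X\cup\{X\}$. Each $C'$, together with the blocks adjacent to it, is then a *child context*.

A *filling* of a context is defined recursively as an admissible block together with a filling of every child context. It labels all of $C$. Its *cost* is the sum of

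- $F(P)$ for each path bought in the filling;
- $a_v$ for each $v\in C$ labeled $1$, and $b_v$ for each $v\in C$ labeled $0$;
- $c_{uv}$ for each arc of $G$ with at least one end in $C$, with $u$ labeled $1$ and $v$ labeled $0$.

The *type* of a filling describes the foreground of $G[C\cup\bigcup\mathcal X]$. It records the partition of the pieces of $\mathcal X$ by connectivity, the number of components contained in $C$, and the number of foreground vertices in $C$. A context has at most $k^{O(k)}(n+1)^2$ types.

> **Algorithm 1. Approximate MAP inference.**
>
> **Input:** an instance in the form of Lemma 2.1, and $k$.
>
> 1. Compute the catalog, and compute $F(P)$ and $\overline P$ for each of its paths.
> 2. For all contexts, in order of increasing $|C|$, compute a cheapest filling of each attainable type.
> 3. Choose a filling of $(\emptyset,V)$ minimizing $\text{cost}+\psi(\kappa(Y),|Y|)$, where $Y$ is its foreground.
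> 4. Return $\hat S=Y\cup\bigcup\{\overline P:P\text{ is bought in this filling}\}$.

*Proof of Theorem 1.1.* **Running time.** There are $n^{O(k)}$ contexts. For each one, try every admissible block $X$. The cost of a filling is the sum of the costs of its child fillings and a term determined by $\mathcal X$ and $X$.

To compute types, start with the partition of the pieces of $\mathcal X\cup\{X\}$ generated by adjacency. Process the child contexts one at a time. For each type of the current child, join its partition with the running partition and add its counters. Keep the cheapest choice for each outcome. This is correct because no edge joins two different child components.

At the end, add the foreground size of $X$ to the vertex counter. Add the number of classes containing only pieces of $X$ to the component counter, and restrict the partition to $\mathcal X$. All tables have size $n^{O(k)}$. For the context $(\emptyset,V)$, the type gives $\kappa(Y)$ and $|Y|$, as step 3 requires.

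**Energy of the output.** Every vertex outside $\hat S$ is labeled $0$, so its term $b_v$ is included in the cost. Consider an arc leaving $\hat S$. If its tail lies in some $\overline P$, the arc leaves $\overline P$ and is counted in $F(P)$. Otherwise its tail is labeled $1$, and its head is $t$ or is labeled $0$, so it is counted directly. Thus $E(\hat S)$ is at most the cost of the chosen filling.

Each $\overline P$ is connected and meets $Y$. Hence $\kappa(\hat S)\le\kappa(Y)$ and $|\hat S|\ge|Y|$. By monotonicity,

$$E_\psi(\hat S)\le\text{cost}+\psi(\kappa(Y),|Y|). \tag{5.1}$$

**Comparison with an arbitrary labeling.** Given $S$, take the blocks of Theorem 4.5 and label their links according to $S$. Each block lies in one component left by the earlier blocks. By properties 1 and 2, the blocks therefore form a filling of $(\emptyset,V)$. Apart from the prices, every term of its cost occurs in $E(S)$. Its cost is thus at most $E(S)+30f(S)/k$.

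Its foreground is the union of $S$ and the bought paths. Each of these paths meets $S$, so this foreground has at most $\kappa(S)$ components and at least $|S|$ vertices. The minimum in step 3 is consequently at most $E_\psi(S)+\varepsilon f(S)$. Inequality (5.1) and Lemma 2.1 complete the proof. ∎

**5.1. Limits of the result.** Three natural strengthenings of Theorem 1.1 are excluded by known hardness results.

**Proposition 5.1.** *Unless $\mathrm P=\mathrm{NP}$, the following hold for the minimization of $E_\psi-E_0$, even without pairwise terms.*

1. *On planar graphs with the hard connectivity potential, no approximation scheme runs in time polynomial in both the input length and $1/\varepsilon$.*
2. *On arbitrary graphs with that potential, no polynomial-time algorithm achieves a constant ratio.*
3. *On planar graphs with a potential that favors exactly $m$ components, where $m$ is part of the input, no polynomial-time algorithm achieves any finite ratio.*

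The proof is in Appendix A.

## 6. Conclusions.

For binary submodular pairwise random fields on planar graphs, MAP inference with a monotone connectivity potential can be approximated to any fixed accuracy in polynomial time. The accuracy is measured against the extra energy that the potential causes. The main step is a local bound on the price of a path, which plays the role that additive length plays in network design.

The exponent of our running time has a large constant, and we do not propose Algorithm 1 as a practical solver. We leave open whether time $g(\varepsilon)\,n^{O(1)}$ is possible. Our proof also does not cover more than two labels, nonsubmodular terms, or crossing diagonal interactions on a pixel grid.

## Appendix A. Proofs.

*Proof of Lemma 2.1.* By [16], $E(S)$ equals, up to a constant, the capacity leaving $S\cup\{s\}$ in a network with source $s$ and sink $t$ whose internal arcs follow the edges of $G$. Replace the capacities by the residual capacities of a maximum flow. The cut capacity becomes $E(S)-E_0$ and has the form (2.1). In particular, $f(S)\le E(S)-E_0$.

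We may assume $n\ge3$. Extend $G$ to a triangulation and subdivide each added edge. Then insert a vertex into every face, joined to all vertices of that face. The result is a triangulation with $O(n)$ vertices that contains $G$ as an induced subgraph.

Give both arcs of each new edge capacity zero. Give each new vertex $b_v=0$ and $a_v=M$. Here $M=2T+1$, where $T$ is the sum of all original coefficients $a,b,c$ and the largest finite value of $\psi$. Extend $\psi$ by truncating its arguments at $n$.

Subsets of the original vertex set keep their values. One of them has $E_\psi(S)+\varepsilon f(S)\le2T<M$. A set $\hat S$ with the stated guarantee therefore contains no new vertex, and it satisfies (1.3). ∎

*Proof of Lemma 2.2.* We drop the subscript $x$ from the objects to be constructed.

Choose faces $\phi$ and $\phi'$ containing $x$ and $r$, respectively. They are distinct. An antisymmetric function on the arcs of $G$ can be read as a flow in the dual graph, passing from the left of each arc to its right. Let $\omega$ be the unit flow along a simple dual path from $\phi$ to $\phi'$, so that $\omega_{uv}\in\{0,\pm1\}$. The sum of $\omega$ around a directed cycle of $G$ is $\pm1$ if the cycle separates the two faces, and $0$ otherwise.

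**The linear program.** Assign an interval $[\alpha_v,\beta_v]$ to each vertex, and write

$$y_v=\beta_v-\alpha_v,\qquad \ell_{uv}=\alpha_v+\omega_{uv}-\alpha_u,\qquad h_{uv}=\beta_u-\beta_v-\omega_{uv}.$$

With $(\cdot)^+$ denoting the positive part, and $uv$ ranging over the arcs of $G$, consider

$$\begin{aligned}\min_{\alpha,\beta}\quad&\sum_v a_vy_v+\sum_{uv}c_{uv}\,(\ell_{uv}^++h_{uv}^+)\\ \text{s.t.}\quad&\alpha_v+\omega_{uv}\le\beta_u\quad\text{for all }uv,\\&\alpha_v\le\beta_v\quad\text{for all }v.\end{aligned} \tag{A.1}$$

The choice $\alpha=0$, $\beta=1$ is feasible, and the objective is nonnegative. Introduce one variable for each positive part. The constraint matrix then arises from a transposed directed incidence matrix by adding signed unit columns and rows, so it is totally unimodular. An integral optimum and an optimal dual solution can be found in polynomial time [22].

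Fix such a pair, and put $Q=\{v:y_v>0\}$ and

$$g_{uv}=\ell_{uv}-h_{uv}=(\alpha_v+\beta_v)-(\alpha_u+\beta_u)+2\omega_{uv}.$$

The function $g$ is integral and antisymmetric. The first constraint of (A.1) is equivalent to $g_{uv}\le y_u+y_v$. We also have $\ell_{uv}+h_{uv}=y_u-y_v$. Call an edge *active* if $g$ is nonzero on it.

Let $p_{uv},q_{uv}\in[0,c_{uv}]$ be the multipliers for $\ell_{uv}^+$ and $h_{uv}^+$. Let $z_{uv},\sigma_v\ge0$ be the multipliers for the two kinds of constraints. Stationarity in $\alpha_u$ and $\beta_u$ reads

$$\sum_v p_{vu}+\sum_v z_{vu}+\sigma_u=\sum_v p_{uv}+a_u, \tag{A.2}$$

$$\sum_v q_{vu}+\sum_v z_{uv}+\sigma_u=\sum_v q_{uv}+a_u. \tag{A.3}$$

Complementary slackness gives the following:

- $p_{uv}=c_{uv}$ if $\ell_{uv}>0$, and $p_{uv}=0$ if $\ell_{uv}<0$;
- $q_{uv}=c_{uv}$ if $h_{uv}>0$, and $q_{uv}=0$ if $h_{uv}<0$;
- $g_{uv}=y_u+y_v$ if $z_{uv}>0$;
- $\sigma_u=0$ for $u\in Q$.

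**The path.** Potential differences sum to zero around each face, so $g$ is a dual flow of value two from $\phi$ to $\phi'$. Some dual path between these faces therefore crosses only active edges. Each active edge has an end in $Q$, because $|g_{uv}|\le y_u+y_v$. Choose one such end for each crossed edge. Consecutive edges lie on a common triangle, so consecutive chosen vertices are equal or adjacent. Hence $G[Q]$ contains a path from a vertex of $\phi$ to a vertex of $\phi'$. This is $P_x$.

**The cycles.** Put

$$d_{uv}=p_{uv}-q_{uv},\qquad \xi_{uv}=d_{uv}-d_{vu}+z_{uv}-z_{vu}.$$

Subtracting (A.2) from (A.3) shows that the antisymmetric function $\xi$ is a circulation.

If $g_{uv}>0$, then $\ell_{uv}>0$ or $h_{uv}<0$, and so $d_{uv}\ge0$. Similarly, $g_{uv}<0$ implies $d_{uv}\le0$, and it also implies $z_{uv}=0$. Consequently,

$$\xi_{uv}=|d_{uv}|+|d_{vu}|+z_{uv}+z_{vu}\qquad\text{whenever }g_{uv}>0. \tag{A.4}$$

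In particular, $g\ge0$ on every arc where $\xi>0$.

Decompose $\xi^+$ into $O(n)$ weighted simple directed cycles. Around each of them, $g$ is nonnegative and sums to twice the sum of $\omega$, hence to $0$ or $2$. Let $\Gamma$ consist of the cycles with sum $2$. They separate $\phi$ from $\phi'$, so they meet every path from $x$ to $r$. This proves property 1.

By integrality, each cycle of $\Gamma$ has at most two active edges. The discarded cycles have none. Thus (A.4) is the total weight of the cycles of $\Gamma$ through an active edge.

**The packing $\mathcal A$.** Set $q_{ut}=a_u$. By (A.3), $q$ is a feasible flow to $t$ with supply $\sum_v z_{uv}+\sigma_u$ at $u$. Let $\mathcal A$ be a decomposition of this flow into paths and cycles. Since

$$\Gamma(uv)\le\xi_{uv}^+\le p_{uv}+q_{vu}+z_{uv},$$

property 2 follows.

**The packing $\mathcal B$.** Set $p_{ut}=a_u$. By (A.2), $p$ is a feasible flow to $t$ whose supply at $u\in Q$ is $\sum_v z_{vu}$. Decompose it into paths and cycles, and discard the cycles contained in $Q$. From each remaining member, put into $\mathcal B$ every maximal subpath within $Q$, extended by the arc that follows it, with the weight of that member. For each arc $uv$ from $Q$ to $V\setminus Q$, also add the one-arc path $uv$ with weight $c_{uv}-p_{uv}$. The result is a packing with property 3.

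The paths of $\mathcal B$ starting at $u\in Q$ have total weight

$$\sum_v z_{vu}+\sum_{v\in V\setminus Q}(p_{vu}+c_{uv}-p_{uv}). \tag{A.5}$$

If $z_{vu}>0$, then $g_{vu}=y_u+y_v>0$, so the edge is active. Now let $v\in V\setminus Q$ be a neighbor of $u$.

- Since $\ell_{uv}+h_{uv}>0$, at least one of $p_{uv},q_{uv}$ equals $c_{uv}$. Both do if the edge is inactive.
- Since $\ell_{vu}+h_{vu}<0$, at least one of $p_{vu},q_{vu}$ is zero. Both are if the edge is inactive.

Hence $p_{vu}+c_{uv}-p_{uv}$ vanishes on inactive edges and is at most $|d_{vu}|+|d_{uv}|$ on active ones.

By (A.4), the quantity (A.5) is at most the load of $\Gamma$ on the active edges at $u$. Sum over $u\in U\cap Q$. Only cycles meeting $U$ contribute. Each is counted at most four times, since it has at most two active edges. This proves property 4. ∎

*Proof of Lemma 4.3.* Let $L$ and $L'$ be tethers of $x$ and $x'$, and suppose that they are disjoint and nonadjacent. Follow a path from $x$ to $O$ until its first vertex $w$ in $L\cup L'$. If $w\in L'$, we can continue through $L'$ to $O$ and avoid $L$, which is impossible. Hence $w\in L$.

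Now walk from $x'$ to $x$, along this path to $w$, and through $L$ to $O$. This walk must meet $L'$, and it can do so only at $x'$. Thus $x'\in L'$, and $x\notin L$ by nonadjacency. But then the walk from $x$ to $x'$ and through $L'$ to $O$ avoids $L$, a contradiction. ∎

*Proof of Lemma 4.4.* For $x\in C$ with a neighbor in $O=V\setminus C$, choose the tether $L_x=\{x\}$. For every other $x\in C$, choose $L_x$ by Lemma 4.2. Color $x$ with an index $i$ such that $L_x$ is adjacent to $B_i$. Color the vertices of $B_i$ with $i$.

If $m=1$, any $L_x$ will do. Let $m=2$. If both colors occur in $C$, take the tethers of the two ends of a bichromatic edge of $G[C]$ and apply Lemma 4.3. If only one color occurs, a vertex $x\in C$ adjacent to the other block is adjacent to both blocks, and we take $X=\{x\}$.

Let $m=3$. Since $C$ and $O$ are connected, the edges between them form a simple cycle in the dual. Draw this cycle as a closed curve $J$, and color each edge crossing $J$ by its end in $O$.

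Each color occupies one cyclic interval along $J$. Otherwise there would be four crossings, in cyclic order, with colors $i$, not $i$, $i$, not $i$. The connected set $B_i$ and the connected union of the other two blocks would then give disjoint curves in a disk joining alternating boundary points, which is impossible. As all three colors occur, exactly one consecutive pair of crossings has colors $1$ and $2$.

Count the pairs consisting of a face with a vertex in $C$ and an edge of that face whose ends have colors $1$ and $2$. An edge with an end in $C$ is counted twice. The pairs whose edge has both ends in $O$ correspond to consecutive crossings of $J$ with colors $1$ and $2$, so there is exactly one of them. The total is odd. Some triangle $\Delta$ with a vertex in $C$ therefore has an odd number of such edges, and so it carries all three colors.

Let $X$ be the union of the sets $L_x$ for $x\in\Delta\cap C$. It is connected by Lemma 4.3. If the vertex of $\Delta$ with color $i$ lies in $C$, its tether is adjacent to $B_i$. If that vertex lies in $B_i$, then any $x\in\Delta\cap C$ is adjacent to $B_i$ and has $L_x=\{x\}$. In both cases $X$ is adjacent to $B_i$. ∎

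*Proof of Proposition 5.1.* Node-weighted Steiner tree is obtained from the hard potential by charging each foreground vertex its weight and each background terminal a large penalty.

With unit weights on a grid this problem is NP-hard [14], and its optimum is an integer of size at most $n$. Taking $\varepsilon<1/n$ proves part 1. On arbitrary graphs it contains set cover [15], which has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [8]. This proves part 2.

For part 3, take $E=0$, and let $\psi$ be $0$ when $\kappa=m$ and $1$ otherwise. The optimum is zero exactly when $G$ has an independent set of size $m$. Deciding this is NP-hard on planar graphs [14]. ∎

## Appendix B. Integrality gap.

Nowozin and Lampert observe that intersecting two integral polytopes can create fractional vertices, and they suggest seeking rounding guarantees for their relaxation. The following example shows that no constant-factor guarantee relative to the relaxed optimum exists, even if both polytopes are described exactly.

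**Proposition B.1.** *For every $n\ge4$ there is a planar $n$-vertex model with nonnegative unary and Potts terms and $E_0=0$ that has the following properties. Every connected labeling has energy at least $n-2$. Some point of the marginal polytope has energy $1$ and has its foreground marginals in the connected subgraph polytope.*

*Proof.* Put $m=n-2$. Take a path $v_1\cdots v_m$ and two nonadjacent vertices $s,s'$, each joined to every $v_i$. This graph is planar. Charge $1$ for each foreground $v_i$, charge $m$ for each path edge whose ends have different labels, and charge $m$ for each of $s,s'$ in the background. The labeling $\{s,s'\}$ has energy zero.

A connected labeling either omits $s$ or $s'$, or contains some $v_i$. In the latter case it contains the whole path or cuts one of its edges. Its energy is at least $m$ in every case.

Now mix the labeling $V$, with weight $1/m$, and the labeling $\{s,s'\}$, with weight $1-1/m$. This point of the marginal polytope has energy $1$. Its foreground marginals are the average of the indicator vectors of the connected sets $\{s,v_i,s'\}$, $i=1,\dots,m$. ∎
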